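\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}[2]{\langle #1,#2\rangle_{\mathrm{HS}}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{What InfoNCE Learns from Similarity Structure:\\ Subspaces, Quadratic Probes, and a Critical Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive representations are usually trained with the InfoNCE loss and evaluated with a linear probe. For the spectral contrastive loss, a linear probe provably succeeds when the classes are well-separated clusters of the augmentation graph. We show that this guarantee is false for InfoNCE at every temperature, and we prove guarantees that replace it.
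First, on an arbitrary augmentation graph with many clusters, near-minimizers of InfoNCE place different classes in nearly orthogonal subspaces. This bounds the error of a \emph{quadratic} probe, for any temperature and any number of negative samples.
Second, at every temperature we construct graphs whose classes are exactly the connected components, but on which every global minimizer in high dimension has linear-probe cross-entropy close to that of guessing.
Third, on symmetric graphs we find a sharp transition: linear probes are guaranteed to recover disconnected classes if and only if the temperature is at least $1/4$.
\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to recognize two augmentations of the same datum among unrelated samples. The standard objective is the InfoNCE loss with unit-norm features and a temperature $\tau$ \citep{oord,chen}. The standard test of the result is the accuracy of a linear classifier on the frozen features. This paper studies the link between the two:
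\textit{If the classes are clusters of the augmentation graph, what shape does InfoNCE give them, and which classifier can read them off?}

For the spectral contrastive loss the answer is known. Its minimizers in dimension $d$ consist of the first $d$ eigenfunctions of the graph Laplacian. A linear probe then has error $O(\alpha/\lambda_{d+1})$, where $\alpha$ is the probability that a positive pair crosses classes and $\lambda_{d+1}$ is the next eigenvalue \citep{haochen21,haochen22}. This is often taken as an explanation of InfoNCE as well.

\citet{waida} sought a description of the learned clusters that would cover InfoNCE itself. They bound it from below by a kernel contrastive loss, and relate that loss to the spread of each class and the positions of the class means. Their error bound presupposes that the learned class means are distinct, and it contains statistics of the learned encoder. It leaves open whether minimizing InfoNCE makes those statistics favorable.

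We show that it need not. The class means can coincide on perfectly clustered data. The labels are then carried by the second moments of the features.

\subsection{Contributions}

\begin{enumerate}
\item We prove that near-minimizers of InfoNCE make different classes nearly orthogonal (Theorem~\ref{thm:orth}), and we deduce an error bound for a quadratic probe (Theorem~\ref{thm:quad}). The bound involves only the excess loss, $\alpha$, one Laplacian eigenvalue and its index, and the largest cluster mass. It requires no conditional independence, class balance or regularity of the encoder.
\item We prove that no such bound holds for linear probes, at any temperature (Theorem~\ref{thm:fail}). In the counterexample the classes are balanced, internally connected and mutually disconnected.
\item For symmetric graphs we determine exactly when linear probes work (Theorem~\ref{thm:sym}). For $\tau>1/4$ the error of the minimizer is at most linear in $\alpha$, as for the spectral loss. For every $\tau<1/4$, random bit flips already give a counterexample.
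\end{enumerate}

\subsection{Related Work}

Earlier downstream guarantees for InfoNCE assume conditional independence of positive pairs \citep{arora,awasthi}, restrict the function class \citep{parulekar}, or involve properties of the learned encoder \citep{wang22,huang,waida,wang26}. \citet{lin} measure the loss against the best unrestricted score function, which cosine similarity at a fixed temperature need not approach. We measure it against the best encoder on a sphere.

\citet{wangisola} split InfoNCE into alignment and uniformity terms. \citet{tan} interpret it as spectral clustering with a repulsion penalty. \citet{torralba} replace the uniformity term by a Gaussian version and obtain optimal features that are bottom eigenvectors. Our results show that the exact uniformity term can behave differently: it can discard the kernel of the Laplacian and keep higher eigenfunctions.

We use several existing ideas. Convexity in the Gram matrix is exploited for latent class models by \citet{awasthi} and \citet{nguyen}. Dimension reduction by a normalized Gaussian projection is from \citet{briet}. Testing against polynomials of a Gram matrix is in the spirit of the method of \citet{delsarte}.

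\section{Preliminaries}

\subsection{Problem Setup}

Let $(\X,P)$ be the probability space of augmented data. Positive pairs $(x,x^+)$ have a symmetric law $P_+$ with marginals $P$. We write $\E_+$ for expectation under $P_+$, and $\E$ for expectation over independent $x,x'\sim P$. When $\X$ is finite, every point has positive mass.

We call $P_+$ an \emph{augmentation model} if $x$ and $x^+$ are i.i.d.\ given a raw datum. Our upper bounds do not need this property, and all our counterexamples have it. On a finite space it holds whenever $P_+(x,x)\ge P(x)/2$ for all $x$. Indeed, take as raw data the pairs $\{x,x'\}$ with probability $4P_+(x,x')$ and the singletons $\{x\}$ with probability $2P_+(x,x)-P(x)$, and augment by drawing a uniform element.

An \emph{encoder} is a measurable map $f:\X\to\Sph^{d-1}$ for some $d$. Labels are given by a measurable map $y:\X\to[K]$. The error of the best probe of degree $j$ is
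\[
\Err_j(f)=\inf_{q_1,\dots,q_K}P\Big(\arg\max_i q_i(f(x))\ne y(x)\Big),
\]
where the $q_i$ are polynomials of degree at most $j$ and ties go to the smallest index. Thus $\Err_1$ is the linear-probe error, with a bias allowed.

\subsection{Kernels and the Laplacian}

The \emph{Gram kernel} of $f$ is $G(x,x')=f(x)^\top f(x')$. Products and functions of kernels are always pointwise. A symmetric kernel $B$ acts on $L^2(P)$ by $(B\phi)(x)=\E_{x'}B(x,x')\phi(x')$. The Laplacian $\Lap$ is defined by
\[
\langle\phi,\Lap\phi\rangle=\tfrac12\E_+(\phi(x)-\phi(x^+))^2 .
\]
On a finite space, the Gram kernels are the positive semidefinite kernels with unit diagonal. The trace inner product satisfies $\hs{B}{B'}=\E[BB']$ and $\hs{\Lap}{B}=\E B(x,x)-\E_+B$.

\section{InfoNCE as a Function of the Gram Kernel}\label{sec:loss}

Let $\beta=1/\tau$. With $M$ independent negative samples $x_1,\dots,x_M\sim P$, the InfoNCE loss, shifted by $\log M$, is
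\[
L_M(G)=\E\bigg[-\beta G(x,x^+)+\log\frac{e^{\beta G(x,x^+)}+\sum_{j=1}^Me^{\beta G(x,x_j)}}{M}\bigg].
\]
As $M\to\infty$ it converges, uniformly in $G$, to
\[
L_\infty(G)=-\beta\,\E_+G+\E\log Z(x),\qquad Z(x)=\E_{x'}e^{\beta G(x,x')}.
\]
The \emph{excess loss} $\varepsilon$ of an encoder is $L_M(G)-\inf L_M$, where the infimum is over encoders of all dimensions. Fixing the dimension costs little.

\begin{proposition}\label{prop:dim}
For all $d$ and $1\le M\le\infty$, the infimum of $\varepsilon$ over encoders into $\Sph^{d-1}$ is at most $C/d$, where $C$ depends only on $\tau$.
\end{proposition}

On a finite space, minimizers can be certified. To a Gram kernel $G$ associate the operator
\[
H=\Lap+Q,\qquad Q(x,x')=\tfrac12\big(Z(x)^{-1}+Z(x')^{-1}\big)e^{\beta G(x,x')}.
\]

\begin{proposition}\label{prop:cert}
Let $\X$ be finite.
\begin{enumerate}
\item[(i)] For Gram kernels $G$ and $G'=G+\Delta$,
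\begin{equation}\label{eq:convex}
L_\infty(G')-L_\infty(G)\ge\beta\hs{H}{\Delta}+\tfrac12\beta^2e^{-2\beta}\,\E_x\Var_{x'}\Delta(x,x').
\end{equation}
\item[(ii)] The minimizing Gram kernel is unique. An encoder $f$ attains it if, for some multiplication operator $D$, the operator $H-D$ is positive semidefinite and annihilates every coordinate of $f$.
\item[(iii)] Part (ii) also holds for finite $M$, with $H$ replaced by $H^M=\mathrm{Id}+\tau\nabla L_M(G)$. Moreover, $L_M\to L_\infty$ uniformly together with its first two derivatives. In particular $H^M\to H$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:loss}.

\section{A Formulation Based on the Augmentation Graph}

\subsection{Key Ingredients}

We describe the data by
\[
\alpha=P_+\big(y(x)\ne y(x^+)\big),\qquad p=\max_iP(y(x)=i),
\]
and the min--max eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ of $\Lap$. We set $\lambda_{k+1}=\infty$ if $k\ge|\X|$. A small $\alpha$ says that the classes are well separated. A large $\lambda_{k+1}$ says that the graph has at most $k$ well-separated pieces.

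\subsection{Symmetric Models and an Example}

\begin{definition}
A model on a finite space is \emph{symmetric} if any two points are exchanged by some permutation of $\X$ that preserves $P_+$.
\end{definition}

Symmetric models include balanced block models, symmetric random walks on finite abelian groups, and products of symmetric models. The labels need not respect the symmetry.

\begin{example}\label{ex:cube}
Let $P$ be uniform on $\X=[K]\times\{\pm1\}^n$ and let $y(i,s)=i$. An augmentation keeps $i$ and flips each bit independently with probability $(1-\sqrt\rho)/2$, where $0<\rho<1$. This model is symmetric, with $\alpha=0$ and $\lambda_{K+1}=1-\rho$.
\end{example}

\section{Theoretical Results}

\subsection{Classes Occupy Nearly Orthogonal Subspaces}\label{sec:orth}

Let $\Sigma_i=\E[f(x)f(x)^\top;\,y(x)=i]$, where $\E[\,\cdot\,;A]$ denotes integration over the event $A$.

\begin{theorem}\label{thm:orth}
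For every $\tau>0$ there is a constant $C$ with the following property. For every $P_+$ and $y$, every $1\le M\le\infty$, and every encoder with excess loss $\varepsilon$,
\[
\sum_{i\ne j}\tr(\Sigma_i\Sigma_j)\le C(\alpha+\varepsilon+p^2),
\qquad
\E_+(1-G)\le C(\alpha+\varepsilon+p).
\]
\end{theorem}

The first quantity equals $\E[G^2;\,y(x)\ne y(x')]$. It vanishes exactly when the classes span orthogonal subspaces. The exponent in $p^2$ is what makes the bound useful. For $K$ balanced classes of bounded dimension, the diagonal sum $\sum_i\tr\Sigma_i^2$ has the larger order $p$.

The proof, in Appendix~\ref{app:quad}, moves each class into its own copy of $\R^d$ and then recenters. The first move creates a nonzero mean, at a cost of order up to $p$. Recentering recovers this cost up to second-order terms.

\subsection{An Upper Bound of the Classification Error}\label{sec:quad}

\begin{theorem}\label{thm:quad}
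In the setting of Theorem~\ref{thm:orth}, for every $k\ge1$,
\begin{equation}\label{eq:quad}
\Err_2(f)\le C\bigg(\sqrt{k(\alpha+\varepsilon+p^2)}+\frac{\alpha+\varepsilon+p}{\lambda_{k+1}}\bigg),
\end{equation}
where $C$ depends only on $\tau$. The classifier $\arg\max_if(x)^\top\Sigma_if(x)$ satisfies this bound. If each class is a union of smaller clusters, $\alpha$ and $p$ may be computed for those clusters instead.
\end{theorem}

By Proposition~\ref{prop:dim}, a minimizer in dimension $d$ has $\varepsilon\le C/d$. Suppose, for instance, that $p=O(1/K)$ and that $\lambda_{k+1}$ is bounded below for some $k=O(K)$. The error of the minimizer is then
\[
O\big(\sqrt{K\alpha+K/d+1/K}\big),
\]
regardless of the size of the graph and the number of negative samples.

\begin{remark}
The requirement that $k\alpha$ be small cannot be removed. Take Example~\ref{ex:cube} with $n=1$, $K$ large and $1-\rho=e^{2\beta}/K$, and give all $k=2K$ points different labels. Map $(i,s)$ to the $i$th vertex of a regular simplex. Then $H$ equals $1$ on constants, equals $1-\rho$ on functions odd in $s$, and equals
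\[
\frac{e^{\beta K/(K-1)}-1}{e^{\beta K/(K-1)}+K-1}<1-\rho
\]
on mean-zero functions of $i$. By Proposition~\ref{prop:cert} this encoder minimizes $L_\infty$. Every probe has error at least $1/2$, although $k\alpha=e^{2\beta}$, $kp^2\to0$ and $\lambda_{k+1}=\infty$.
\end{remark}

\subsubsection{Comparison to Related Work}

The bounds of \citet{waida} and \citet{wang26} contain the within-class spread or the internal discrepancy of the encoder. In \eqref{eq:quad} the encoder enters only through its loss. Compared with \citet{haochen21,haochen22}, we have an additional dependence on $p$. Some restriction on the masses is to be expected, because a dominant class can force small classes to merge \citep{fang,nguyen}. Orthogonal class subspaces are the design goal of rate reduction \citep{yu}. Here they arise from InfoNCE without labels.

\subsection{Linear Probes Can Fail at Every Temperature}\label{sec:fail}

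\begin{theorem}\label{thm:fail}
For every $\tau>0$ and $\eta\in(0,1)$ there is an integer $n$ with the following property. For every $K\ge2$, and for $M=\infty$ or any sufficiently large $M$, there is an augmentation model such that:
\begin{enumerate}
\item[(a)] The $K$ classes are the connected components of the graph. Each has mass $1/K$ and $3\cdot2^n$ points.
\item[(b)] In every dimension $d\ge K(n+1)$, every global minimizer $f$ of $L_M$ has $\varepsilon=0$ and
\[
\Err_2(f)=0,\qquad\Err_1(f)\ge(1-\eta)\frac{K-1}{2K}.
\]
\item[(c)] Every linear probe on such an $f$ has softmax cross-entropy at least $(1-\eta)\log K$.
\end{enumerate}
\end{theorem}

Since $n$ does not depend on $K$, the right side of \eqref{eq:quad} with $k=|\X|$ is $O(K^{-1/2})$ on these models. Hence two is the smallest degree for which Theorem~\ref{thm:quad} holds, at every temperature.

The proof is in Appendix~\ref{app:fail}. Each class is a chain of three hypercubes, and the last one carries almost all the mass. The first cube acquires a class direction. The last cube is pulled toward this direction through the chain and pushed away from it by the negative samples. We choose one edge weight so that the two forces cancel.

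\subsubsection{Comparison to Related Work}

The counterexamples of \citet{wang22}, \citet{saunshi} and \citet{wang26} rely on augmentations with little or no overlap inside a class. On our graphs the spectral loss has linear-probe error zero for every $d\ge K$, so the failure is caused by the choice of loss.

\citet{nguyen} state that optimal features collapse to their class means even without conditional independence. Their argument minimizes a lower bound over class means of unit norm. Our minimizers have shorter class means, and they show that collapse on the sphere does not hold in that generality.

\subsection{The Critical Temperature of Symmetric Models}\label{sec:sym}

The preceding construction uses points with very different roles. When all points look alike, the answer depends on the temperature. Put
\[
\Lambda_k=\max\{1/\lambda_{k+1},\,1+k\tau\}.
\]

\begin{theorem}\label{thm:sym}
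Let $M=\infty$.
\begin{enumerate}
\item[(a)] Let $\tau>1/4$. For every symmetric model, labeling, encoder and $k\ge1$,
\[
\Err_1(f)\le8\Theta\alpha+32e^{2/\tau}\Theta^2\varepsilon,
\qquad
\Theta=\Big(1+\frac{200}{4\tau-1}\Big)\Lambda_k .
\]
For $\tau=1/4$ the same bound holds with a finite $\Theta$ depending on the model.
\item[(b)] Let $\tau<1/4$. There is an $n$ such that, for every $K\ge2$ and a suitable $\rho$, the minimizer in Example~\ref{ex:cube} is $f(i,s)=e_i\otimes s/\sqrt n$, up to isometry. All its class means vanish, $\Err_1(f)\ge(K-1)/(2K)$, and every linear probe has cross-entropy at least $\log K$. The same encoder minimizes $L_M$ for all large $M$.
\item[(c)] For every $\tau>0$, symmetric model, labeling and $k\ge1$, an encoder with $\varepsilon=0$ satisfies $\Err_2(f)\le2e^{2/\tau}\Lambda_k\alpha$.
\end{enumerate}
In particular, $\alpha=\varepsilon=0$ implies $\Err_1(f)=0$ on all symmetric models if and only if $\tau\ge1/4$.
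\end{theorem}

The proof is in Appendix~\ref{app:sym}. The origin of $1/4$ can be seen in Example~\ref{ex:cube}. For the encoder in (b), put $\omega=\cosh^n(\beta/n)$. Then $Z=(\omega+K-1)/K$, and $H$ has eigenvalue $1$ on constants. Its other eigenvalues are
\begin{equation}\label{eq:eig}
H_{\mathrm{class}}=\frac{\omega-1}{\omega+K-1},
\qquad
H_j=1-\rho^j+\frac{\omega\tanh^j(\beta/n)}{\omega+K-1}.
\end{equation}
They belong, respectively, to the mean-zero functions of $i$ and to the functions $\one[i=i_0]\prod_{a\in I}s_a$ with $|I|=j\ge1$. The encoder is optimal when $H_1$ is the smallest eigenvalue.

Measure costs in units of $1/(Kn)$, with $n$ large. A class direction costs $\beta^2/2$. A single bit costs $\beta$ plus its alignment cost. That alignment cost must exceed $\beta$, or products of two bits would be cheaper. So single bits can win when $2\beta<\beta^2/2$, that is, when $\beta>4$. Part (a) shows that no symmetric model fails earlier.

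\begin{remark}
The failure occurs for ordinary parameters. For $\tau=0.1$, $K=10$, $n=16$ and $\rho=3/4$, we get $H_1\approx0.626$, $H_{\mathrm{class}}\approx0.642$, $H_2\approx0.646$, and $H_j>0.68$ for $j\ge3$.
\end{remark}

\subsubsection{Comparison to Related Work}

\citet{wangliu} observe empirically that very low temperatures damage semantic structure. \citet{lee} find hyperparameter thresholds for the collapse of each class to a point under a supervised loss. Our threshold concerns the opposite event, in which the class directions disappear, and it does not depend on the number or size of the classes.

The similarity assumption of \citet{waida} does not prevent this event. Modify Example~\ref{ex:cube} so that, with probability $0.2$, a positive pair consists of two independent points of one class. For $K=10$, the density of $P_+$ with respect to $P\otimes P$ is at least $2$ inside each class, so their Assumption~2 holds with $\lambda=\delta=1$. In \eqref{eq:eig}, $\rho^j$ becomes $0.8\rho^j$. For $\tau=0.05$, $n=64$ and $\rho=0.7$, we get $H_1\approx0.654$, and all other eigenvalues exceed $0.67$. The class means of the InfoNCE minimizer are therefore all zero.

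\section{Conclusion and Discussion}

On general augmentation graphs with many clusters, InfoNCE separates classes into subspaces, and a quadratic probe recovers them. Linear separability needs more. Symmetry guarantees it exactly at temperatures $\tau\ge1/4$, and no temperature guarantees it without further assumptions.

The results have limitations. The constant in Theorem~\ref{thm:quad} grows exponentially in $1/\tau$, and the bound is informative only for clusters of small mass. We remove the latter restriction only for symmetric models. Whether quadratic probes suffice for two balanced components of an arbitrary graph remains open. Our counterexamples concern global minimizers over unrestricted encoders, and they concern the features fed to the loss, after any projection head. Architectures and training dynamics can favor linear separability \citep{saunshi,calder}. Theorem~\ref{thm:fail} shows that the loss and the cluster structure alone do not account for it.

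\appendix

\section{Proofs in Section~\ref{sec:loss}}\label{app:loss}

In Appendices~\ref{app:loss} and~\ref{app:quad}, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\tau$. For finite $M$ and $t\in[-1,1]^{M+1}$, put
\[
\ell(t_0;t_1,\dots,t_M)=-\beta t_0+\log\Big(\frac1M\sum_{j=0}^Me^{\beta t_j}\Big).
\]
The softmax weights of $\beta t$ lie between $e^{-2\beta}/(M+1)$ and $e^{2\beta}/(M+1)$. The Hessian of $\ell$ in a direction $\delta$ is $\beta^2$ times the variance of $\delta$ under these weights. Therefore
\begin{equation}\label{eq:ell}
-\beta\le\partial_0\ell\le-c,\qquad
0\le\partial_j\ell\le C/M\ \ (j\ge1),\qquad
c\,V(\delta)\le\delta^\top\nabla^2\ell\,\delta\le C\,V(\delta),
\end{equation}
where $V(\delta)$ is the variance of $\delta_0,\dots,\delta_M$ under uniform weights.

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Let $f$ be an encoder of any dimension. Let $\Gamma$ be a matrix with $d$ rows and independent $N(0,1/d)$ entries, and let $\hat G$ be the Gram kernel of $\Gamma f/\|\Gamma f\|$. Fix $x,x'$ and write $g=G(x,x')$, $a=\Gamma f(x)$ and $b=\Gamma f(x')$. Let $\hat a,\hat b$ be the normalizations of $a,b$.

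We have
\[
\E\|\hat a-a\|^2=2-2\E\|a\|\le\E(\|a\|^2-1)^2=2/d .
\]
Since $\E[b\mid a]=ga$, we also have $\E(\hat a-a)^\top(\hat b-b)=\E\hat a^\top\hat b-2g\E\|a\|+g$. Hence $|\E\hat a^\top\hat b-g|\le4/d$.

Next, $|\hat a^\top\hat b-a^\top b|\le\big|1-\|a\|\|b\|\big|$, and $\|a\|\|b\|$ lies between $\|a\|^2$ and $\|b\|^2$. Together with $\Var(a^\top b)\le2/d$, this gives $\E(\hat a^\top\hat b-g)^2\le12/d$.

Taylor's formula and \eqref{eq:ell} now yield $\E_\Gamma L_M(\hat G)\le L_M(G)+C/d$. The case $M=\infty$ follows by uniform convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Along $G+s\Delta$, the derivative of $L_\infty$ at $s=0$ is $\beta\hs{H}{\Delta}$. The second derivative is $\beta^2$ times the average over $x$ of the variance of $\Delta(x,\cdot)$ under a density bounded below by $e^{-2\beta}$. This proves (i).

The variance term vanishes only if every row of $\Delta$ is constant. As $\Delta$ has zero diagonal, this forces $\Delta=0$. So $L_\infty$ is strictly convex on the compact convex set of Gram kernels. Given $D$ as in (ii), we have $\hs{H}{\Delta}=\hs{H-D}{\Delta}=\hs{H-D}{G'}\ge0$. This proves (ii).

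For finite $M$, the second derivative vanishes only if $\Delta(x,x_1)=\Delta(x,x^+)$ almost surely. This again forces constant rows, so the same argument applies. Finally, the integrand of $L_M$ is a smooth function of $G$, of $1/M$, and of the empirical distribution of the negative samples. These range over a compact set, so the law of large numbers gives the stated convergence.
\end{proof}

\section{Proofs in Sections~\ref{sec:orth} and~\ref{sec:quad}}\label{app:quad}

\subsection{Proof of Theorem~\ref{thm:orth}}

It suffices to treat finite $M$, because the constants do not depend on $M$. Put $\eta=\alpha+\varepsilon+p$. We may assume $\eta\le1/4$, since otherwise the claims are trivial. For kernels $A,B$ with values in $[-1,1]$, write $e(A)=\E_+(1-A)$ and
\[
\mathcal L(A,B)=\E\,\ell\big(A(x,x^+);B(x,x_1),\dots,B(x,x_M)\big).
\]
Thus $L_M(G)=\mathcal L(G,G)$.

\paragraph{Step 1: alignment.}
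By \eqref{eq:ell}, Jensen's inequality and $\E G\ge0$,
\[
L_M(G)\ge\mathcal L(1,G)+c\,e(G)\ge\ell(1;0,\dots,0)+c\,e(G).
\]
By \eqref{eq:ell}, the one-hot encoder $x\mapsto e_{y(x)}$ has loss at most $\ell(1;0,\dots,0)+\beta\alpha+Cp$. Hence $e(G)\le C\eta$, which is the second claim.

\paragraph{Step 2: expansion around the separated encoder.}
Let $f_0(x)=e_{y(x)}\otimes f(x)$. Its Gram kernel is $G_0=G\,\one[y(x)=y(x')]$, and $e(G_0)\le e(G)+\alpha\le C\eta$. Put
\[
a(x)=\E_{x'}G_0(x,x'),\qquad\bar a=\E a=\|\E f_0\|^2 .
\]
Then $|a|\le p$ and $0\le\bar a\le p$.

If $\delta_0=0$ and $\delta_1,\dots,\delta_M$ are i.i.d.\ with mean $b$ and variance $v$, then
\[
\E V(\delta)=\frac{M^2v+Mb^2}{(M+1)^2}\in[v/4,\ v+b^2].
\]
Taylor's formula therefore gives, whenever $|G_0+\Delta|\le1$,
\begin{equation}\label{eq:taylor}
c\,\E_x\Var_{x'}\Delta\le\mathcal L(G_0,G_0+\Delta)-L_M(G_0)-\E[w\Delta]\le C\,\E\Delta^2 .
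\end{equation}
Here $w(x,x')=M\,\E[\partial_1\ell\mid x,\,x_1=x']\in[0,C]$, with the derivative evaluated at $G_0$.

When $y(x')\ne y(x)$, the weight $w(x,x')$ equals
\[
w_0(x)=\E\bigg[\frac{\beta M}{e^{\beta G_0(x,x^+)}+1+\sum_{j\ge2}e^{\beta G_0(x,x_j)}}\,\bigg|\,x\bigg].
\]
The denominator is at least $Me^{-\beta}$. Its mean absolute difference from $e^\beta+M$ is at most $C(e(G_0)+Mp)$. With $\bar w=\beta M/(e^\beta+M)\ge c$, we obtain
\begin{equation}\label{eq:weights}
\E|w_0-\bar w|\le C\eta,\qquad\E|w-\bar w|\le C\eta .
\end{equation}
The second bound uses that $y(x)=y(x')$ has probability at most $p$.

\paragraph{Step 3: a lower bound for the loss of $f$.}
Take $\Delta=G-G_0$, which vanishes on pairs from the same class. Let $m=\E f$ and
\[
b(x)=\E_{x'}\Delta(x,x')=f(x)^\top m-a(x).
\]
Then $|b|\le\|m\|+p$ and $\E b=\|m\|^2-\bar a$. By \eqref{eq:weights},
\[
\E[w\Delta]=\E[w_0b]\ge\bar w(\|m\|^2-\bar a)-C\eta(\|m\|+p)\ge\tfrac12\bar w\|m\|^2-\bar w\bar a-C\eta^2 .
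\]
Also $\E_x\Var_{x'}\Delta\ge\E\Delta^2-2\|m\|^2-2p^2$. We may assume $c\le\bar w/4$ in \eqref{eq:taylor}, so the terms in $\|m\|^2$ have a nonnegative sum. Since $L_M(G)\ge\mathcal L(G_0,G)-\beta\alpha$, we conclude that
\begin{equation}\label{eq:lower}
L_M(G)\ge L_M(G_0)-\bar w\bar a+c\,\E\Delta^2-\beta\alpha-C\eta^2 .
\end{equation}

\paragraph{Step 4: a competitor.}
Let $f_1=(f_0-\E f_0)/N$, where
\[
N(x)^2=\|f_0(x)-\E f_0\|^2=1-2a(x)+\bar a\in[1-2p,\,1+3p].
\]
Its Gram kernel is $G_1=(G_0-a(x)-a(x')+\bar a)/(N(x)N(x'))$. Hence
\[
G_1-G_0=\bar a-a(x)-a(x')+O(p|G_0|+p^2).
\]
As $\E|G_0|\le p$, we get $|G_1-G_0|\le Cp$ and $\E(G_1-G_0)=-\bar a+O(p^2)$. By \eqref{eq:taylor} and \eqref{eq:weights},
\[
\mathcal L(G_0,G_1)\le L_M(G_0)-\bar w\bar a+C\eta^2 .
\]
For nonzero vectors $v,v'$ with normalizations $\hat v,\hat v'$, we have $\|v\|\|v'\|\|\hat v-\hat v'\|^2\le\|v-v'\|^2$. Thus $1-G_1\le(1+4p)(1-G_0)$. By \eqref{eq:ell},
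\[
L_M(G_1)\le\mathcal L(G_0,G_1)+4\beta p\,e(G_0)\le L_M(G_0)-\bar w\bar a+C\eta^2 .
\]
Combine this with \eqref{eq:lower} and $L_M(G)\le L_M(G_1)+\varepsilon$. The terms $\bar w\bar a$ cancel, and
\[
\sum_{i\ne j}\tr(\Sigma_i\Sigma_j)=\E\Delta^2\le C(\alpha+\varepsilon+\eta^2)\le C(\alpha+\varepsilon+p^2).
\]
This is the first claim. \qed

\subsection{Proof of Theorem~\ref{thm:quad}}

Let $q_i(x)=f(x)^\top\Sigma_if(x)$ and $q=\sum_iq_i$. Put
\[
W=\E[q(x)-q_{y(x)}(x)]=\sum_{i\ne j}\tr(\Sigma_i\Sigma_j).
\]
A misclassified point satisfies $q-q_{y(x)}\ge q/2$. For $s>0$ and $A=\{q\le s\}$, Markov's inequality bounds the error by $P(A)+2W/s$.

Let $\Sigma_A=\E[ff^\top;A]$. Since $\Sigma_A\preceq\sum_i\Sigma_i$, we have $\tr\Sigma_A^2\le\E[q;A]\le sP(A)$.

Fix $0<\lambda<\lambda_{k+1}$. The spectral subspace of $\Lap$ for $[0,\lambda)$ has dimension at most $k$. Project every coordinate of $f$ onto it. The resulting map takes values in a subspace of $\R^d$ of dimension at most $k$, and its mean squared distance from $f$ is at most $e(G)/\lambda$. If $\Pi$ is the orthogonal projection onto this subspace of $\R^d$, then
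\[
P(A)=\tr\Sigma_A\le\tr(\Pi\Sigma_A)+\frac{e(G)}\lambda\le\sqrt{ksP(A)}+\frac{e(G)}\lambda .
\]
Hence $P(A)\le ks+2e(G)/\lambda$. Optimizing $s$ and letting $\lambda\uparrow\lambda_{k+1}$ bounds the error by
\[
2\sqrt{2kW}+2e(G)/\lambda_{k+1}.
\]
Theorem~\ref{thm:orth} now gives \eqref{eq:quad}. The last assertion holds because $W=\E[G^2;\,y(x)\ne y(x')]$ can only increase when the partition is refined. \qed

\section{Proof in Section~\ref{sec:fail}}\label{app:fail}

\subsection{A Useful Lemma}

\begin{lemma}\label{lem:anti}
Suppose that $A\subset\X$ meets every class in mass $(1-\eta)/K$. Suppose also that, on each of these $K$ parts, the law of $f(x)$ is symmetric about one common point $o$. Then $\Err_1(f)\ge(1-\eta)(K-1)/(2K)$, and every linear probe has cross-entropy at least $(1-\eta)\log K$.
\end{lemma}

\begin{proof}
The decision regions of a linear probe are convex, and only one contains $o$. Each of the others contains at most one point of any pair $o\pm v$, so it misses at least half of its class within $A$.

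The cross-entropy is convex in the feature vector. Its average on each part is thus at least its value at $o$. At a single point, the average over the $K$ labels is at least $\log K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

\paragraph{Step 1: the model.}
Put $\nu=1/K$, $\zeta=n^{-1/2}$ and $(\pi_0,\pi_1,\pi_2)=(\eta/2,\eta/2,1-\eta)$. Let
\[
\X=[K]\times\{0,1,2\}\times\{\pm1\}^n,\qquad P(i,\ell,s)=\nu\pi_\ell2^{-n},\qquad y(i,\ell,s)=i .
\]
We call $\ell$ the layer. For parameters $h,\theta>0$, draw $(i,s)$ uniformly and form a positive pair, in random order, as follows:
\begin{itemize}
\item With probability $2\nu h^2$, take $(i,0,s)$ and $(i,0,s')$, where $s'$ flips each bit of $s$ independently with probability $1/4$.
\item With probability $\nu\zeta$, take $(i,0,s)$ and $(i,1,s)$.
\item With probability $\nu\theta\zeta$, take $(i,1,s)$ and $(i,2,s)$.
\end{itemize}
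The remaining mass goes on the diagonal, so that the marginals are $P$.

We will choose a small $h$, then a compact interval $J\subset(0,\infty)$, then a large $n$, all independent of $K$. Only $\theta\in J$ will depend on $K$ and $M$. With these choices $P_+(x,x)\ge P(x)/2$, so this is an augmentation model satisfying (a).

Let $v_1,\dots,v_K\in\R^{K-1}$ be the unit vertices of a regular simplex. Consider encoders
\begin{equation}\label{eq:ansatz}
f(i,\ell,s)=\big(t_\ell,\ u_\ell v_i,\ r_\ell\,e_i\otimes s/\sqrt n\big)\in\R^{K(n+1)},
\end{equation}
where $z_\ell=(t_\ell,u_\ell,r_\ell)$ is a unit vector with $r_\ell>0$. On layer $\ell$, the function $Z$ equals
\[
Z_\ell=\sum_j\pi_je^{\beta t_\ell t_j}(1+\nu\kappa_{\ell j}),
\]
where
\begin{align*}
\kappa_{\ell j}&=\omega_{\ell j}e^{\beta u_\ell u_j}-1+(K-1)\big(e^{-\beta u_\ell u_j/(K-1)}-1\big),\\
\omega_{\ell j}&=\cosh^n(\beta r_\ell r_j/n)=1+\tfrac12\beta^2r_\ell^2r_j^2\zeta^2+O(\zeta^4).
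\end{align*}
As a function of $(t,u)$, the rescaled loss $\Phi=K(\tau L_\infty+1)$ is
\[
\Phi=h^2r_0^2+\frac\zeta2\|z_0-z_1\|^2+\frac{\theta\zeta}2\|z_1-z_2\|^2+\frac\tau\nu\sum_\ell\pi_\ell\log Z_\ell .
\]
We will find a critical point of $\Phi$ with $u_2=0$ and certify that it is optimal among all encoders.

\paragraph{Step 2: a critical point at $\zeta=0$.}
Regard $\zeta$ and $\xi=\sqrt\nu\in[0,2^{-1/2}]$ as real parameters. The functions $\omega_{\ell j}$ and $\kappa_{\ell j}$ extend analytically to $\zeta=0$ and $\xi=0$. Change variables by
\[
u_\ell=hU_\ell,\qquad t_\ell=h\xi T_\ell+h^2\nu m,\qquad\sum_\ell\pi_\ell T_\ell=0 .
\]
Both $t_\ell t_j$ and $\sum_j\pi_jt_j$ are divisible by $\nu$. Hence $(Z_\ell-1)/\nu$ is analytic, and $\sum_\ell\pi_\ell\log Z_\ell-\nu\sum_{\ell,j}\pi_\ell\pi_j\kappa_{\ell j}$ is divisible by $\nu^2$. The functions $\kappa_{\ell j}$ and the other terms of $\Phi$ depend on $(T,m)$ only through the products $t_\ell t_j$. It follows that
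\[
\Xi=\big(\partial_U\Phi,\ \nu^{-1}\partial_T\Phi,\ \nu^{-1}\partial_m\Phi\big)
\]
is analytic, including at $\xi=0$. For $\xi>0$, its zeros are the critical points of $\Phi$.

Set $\zeta=0$. Then $\kappa_{\ell j}=\beta^2u_\ell^2u_j^2/(2(1-\nu))+O(h^6)$ and $Z_\ell=1+O(h^3)$. Expanding in $h$ gives $\Phi=h^2+h^4\Psi+O(h^5)$, where
\[
\Psi=-U_0^2+\frac{\beta}{2(1-\nu)}\Big(\sum_\ell\pi_\ell U_\ell^2\Big)^2
+\nu\bigg[m^2-T_0^2+\frac\beta2\Big(\sum_\ell\pi_\ell T_\ell^2\Big)^2\bigg].
\]
So $h^{-4}\Xi$ extends analytically to $h=0$, where it equals $(\partial_U\Psi,\nu^{-1}\partial_T\Psi,\nu^{-1}\partial_m\Psi)$.

On a Euclidean space, a function $-\langle a,z\rangle^2+b\|z\|^4$ with $a\ne0$ and $b>0$ has a minimum at a positive multiple of $a$. Its Hessian there has eigenvalues $4\|a\|^2$ and $2\|a\|^2$. Apply this to $U$ and to $T$, with the inner product weighted by $\pi$. At $h=0$ we obtain a zero with invertible Jacobian at
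\[
U\propto(1,0,0),\qquad T\propto(1-\pi_0,-\pi_0,-\pi_0),\qquad m=0 .
\]
By the implicit function theorem and compactness in $\xi$, this zero persists, with invertible Jacobian, for one small $h>0$ and all $\xi$. We fix such an $h$, small enough that $U_0$, $T_0+h\xi m$ and all $r_\ell$ are bounded below by positive constants.

This zero satisfies $u_1=u_2=0$ and $t_1=t_2$. Indeed, on the subspace defined by these equations, we have $\partial_{u_1}\Phi=\partial_{u_2}\Phi=0$ and $\pi_1^{-1}\partial_{t_1}\Phi=\pi_2^{-1}\partial_{t_2}\Phi$. The implicit function theorem applied within the subspace thus gives a zero of the full system. By local uniqueness it is the same zero.

\paragraph{Step 3: cancelling the class direction.}
For $\theta\in J$ and small $\zeta$, the implicit function theorem continues this zero smoothly. From now on, all estimates are uniform in $\xi$ and $\theta\in J$. In particular,
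\begin{equation}\label{eq:close}
u_1=O(\zeta),\qquad u_2=O(\zeta),\qquad Z_1-Z_2=O(\nu\zeta).
\end{equation}

For $\ell\in\{1,2\}$, the logarithmic term of $\Phi$ contributes to $\partial_{u_\ell}\Phi$ the amount
\[
\pi_\ell\sum_j\pi_j(Z_\ell^{-1}+Z_j^{-1})e^{\beta t_\ell t_j}u_j
\Big(\omega_{\ell j}e^{\beta u_\ell u_j}-e^{-\beta u_\ell u_j/(K-1)}\Big)+O(\zeta^2|u_\ell|).
\]
The error comes from differentiating $\omega_{\ell j}$. The terms $j=1,2$ are $O(\zeta^3)$. Expanding the term $j=0$ shows that the contribution equals
\[
\pi_\ell(au_\ell+b\zeta^2)+O(\zeta|u_\ell|+\zeta^3),
\]
where the following constants are evaluated at the zero of Step 2:
\[
A=\pi_0(Z_0^{-1}+Z_2^{-1})e^{\beta t_0t_2},\qquad
a=\frac{A\beta u_0^2}{1-\nu},\qquad
b=\frac{A\beta^2u_0r_0^2r_2^2}2,\qquad
u_*=u_0 .
\]
They do not depend on $\theta$ and are bounded above and below by positive constants.

Adding the derivatives of the two link terms gives
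\begin{align*}
0=\partial_{u_1}\Phi&=-\zeta u_*+\pi_1au_1+O(\zeta^2),\\
0=\partial_{u_2}\Phi&=-\theta\zeta u_1+\pi_2(au_2+b\zeta^2)+O(\zeta|u_2|+\zeta^3).
\end{align*}
Solving these equations,
\[
u_2=\frac ba\Big(\frac\theta{\theta_*}-1\Big)\zeta^2+O(\zeta^3),\qquad\theta_*=\frac{\pi_1\pi_2ab}{u_*}.
\]
Choose $J$ to contain $\theta_*/2$ and $2\theta_*$ for all $\xi$. For large $n$, the function $u_2$ has opposite signs at these two values. Hence $u_2=0$ for some $\theta\in J$.

\paragraph{Step 4: global optimality.}
We verify Proposition~\ref{prop:cert}(ii) at the critical point, for every $\theta\in J$. Take an orthonormal basis of functions $\chi(i,s)$ consisting of:
\begin{itemize}
\item the constant function;
\item $K-1$ mean-zero functions of $i$;
\item the functions $\sqrt K\,\one[i=i_0]\prod_{a\in I}s_a$ with $I\ne\emptyset$.
\end{itemize}
Set $I=\emptyset$ for the first two types.

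The operator $H$ is invariant under permutations of the classes and under the symmetries of the cube, applied separately in each class. It therefore preserves each space $\{\phi_\ell\chi(i,s):\phi\in\R^3\}$, and its action there depends only on the type of $\chi$ and on $|I|$. So $Hf$ has the form \eqref{eq:ansatz} with some coefficient vectors $z'_\ell\in\R^3$.

The first variation of $\Phi$ is $2K\sum_\ell\pi_\ell(z'_\ell)^\top dz_\ell$. Criticality thus gives $z'_\ell=D_\ell z_\ell$ for scalars $D_\ell$. With $D(i,\ell,s)=D_\ell$, we have $(H-D)f=0$.

On the space associated with $\chi$, the quadratic form of $K(H-D)$ is
\[
S_\chi(\phi)=2h^2(1-2^{-|I|})\phi_0^2+\frac\zeta2(\phi_0-\phi_1)^2+\frac{\theta\zeta}2(\phi_1-\phi_2)^2-K\sum_\ell\pi_\ell D_\ell\phi_\ell^2+R_\chi(\phi),
\]
where
\[
R_\chi(\phi)=K\sum_{\ell,j}\pi_\ell\pi_j\frac{Z_\ell^{-1}+Z_j^{-1}}2\,k^\chi_{\ell j}\phi_\ell\phi_j,
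\qquad
k^\chi_{\ell j}=\E\big[e^{\beta G}\chi(i,s)\chi(i',s')\,\big|\,\text{layers }\ell,j\big].
\]
The matrix $k^\chi$ is bounded and positive semidefinite, because the kernel $e^{\beta G}$ is. We need two estimates.
\begin{itemize}
\item If $I\ne\emptyset$, then $Kk^\chi_{\ell j}=e^{\beta(t_\ell t_j+u_\ell u_j)}\omega_{\ell j}\tanh^{|I|}(\beta r_\ell r_j/n)$. Hence $R_\chi=O(\zeta^2)$, uniformly in $I$.
\item For any $\chi$, we have $R_\chi(\phi)\ge-O(\zeta^2)\|\phi\|^2$ when $\phi_0=0$. Indeed, replacing $(Z_1^{-1}+Z_2^{-1})/2$ by $(Z_1Z_2)^{-1/2}$ makes this restricted form positive semidefinite. By \eqref{eq:close}, the two numbers differ by $O(\nu^2\zeta^2)$.
\end{itemize}

Let $B=S_\chi-R_\chi$ for $|I|=1$. In this case the matrix $S_\chi$ annihilates $r=(r_0,r_1,r_2)$, so $Br=O(\zeta^2)$. The form
\[
B_r(\phi)=\frac{\zeta r_0r_1}2\Big(\frac{\phi_0}{r_0}-\frac{\phi_1}{r_1}\Big)^2+\frac{\theta\zeta r_1r_2}2\Big(\frac{\phi_1}{r_1}-\frac{\phi_2}{r_2}\Big)^2
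\]
annihilates $r$ and has the same off-diagonal entries as $B$. So $B-B_r$ is diagonal and of size $O(\zeta^2)$. On $\{\phi_0=0\}$, we have $B_r(\phi)\ge c\zeta\|\phi\|^2$ for a constant $c>0$.

For large $n$, every $S_\chi$ is therefore positive definite on $\{\phi_0=0\}$. If $|I|\le1$, then $S_\chi$ also annihilates one of $t$, $u$, $r$, each of which has a nonzero coordinate in layer $0$. Hence $S_\chi\succeq0$. If $|I|\ge2$, then
\[
S_\chi(\phi)\ge B_r(\phi)+\tfrac12h^2\phi_0^2-O(\zeta^2)\|\phi\|^2,
\]
which is positive definite for large $n$. Thus $H-D\succeq0$, and $f$ minimizes $L_\infty$.

\paragraph{Step 5: finite $M$.}
Fix $n$ and $K$. By Proposition~\ref{prop:cert}(iii), the nondegenerate critical point persists for large $M$. It is continuous in $\theta$ and converges uniformly on $J$ as $M\to\infty$. So $u_2$ still changes sign on $J$.

The block decomposition and the identity $(H^M-D)f=0$ use only symmetry and criticality. The strict positivity statements in Step 4, and the nonvanishing of $t_0,u_0,r_0$, persist by continuity. The certificate therefore remains valid.

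\paragraph{Step 6: the probes.}
Choose $\theta$ with $u_2=0$. By uniqueness of the Gram kernel, every minimizer in dimension $d\ge K(n+1)$ is an isometric copy of $f$. On layer $2$, every class is symmetric about $(t_2,0,0)$, so Lemma~\ref{lem:anti} gives both lower bounds. The squared norm of the component of $f$ in $e_i\otimes\R^n$ is positive exactly on class $i$. Hence $\Err_2(f)=0$. \qed

\section{Proofs in Section~\ref{sec:sym}}\label{app:sym}

\subsection{A Moment Inequality}

\begin{lemma}\label{lem:moment}
Let $G$ be a random variable in $[-1,1]$ with $\E G=0$ and $\E G^3\ge0$. Put $F(b)=\E[(1-G)^2e^{bG}]$. For $0<\beta\le4$,
\[
F(0)-F(\beta)\ge\max\Big\{\frac\beta4\,\E G^4,\ \frac{\beta(4-\beta)}{32}\,\E G^2\Big\}.
\]
\end{lemma}

\begin{proof}
We first show that
\[
\psi(g)=(1-g)^2e^{4g}-(1+g)^2+\tfrac43g^3+g^4\le0\qquad(-1\le g\le1).
\]
The function $\psi$ and its first three derivatives vanish at $0$, and $\psi''''(g)=24-64e^{4g}(1-4g^2)$. The function $e^{4g}(1-4g^2)$ is log-concave where it is positive. So $\psi''''$ is negative exactly on an interval around $0$.

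If a function on $[0,1]$ is first negative and then nonnegative, so is its integral from $0$, where the second stage may be empty. Apply this four times to each of $t\mapsto\psi''''(\pm t)$. Since $\psi(1)=-5/3$ and $\psi(-1)=4e^{-4}-1/3$ are negative, $\psi\le0$ follows.

Taking expectations gives $F(4)\le F(0)-\E G^4$. On $[0,4]$ we have $F''\ge\E[G^2\sigma(G)]$, where $\sigma(g)=(1-g)^2\min\{1,e^{4g}\}$. Comparing $F$ with its chord,
\[
F(0)-F(\beta)\ge\frac\beta4\E G^4+\frac{\beta(4-\beta)}2\E[G^2\sigma(G)]
\ge\frac{\beta(4-\beta)}{16}\E\big[G^2(G^2+8\sigma(G))\big].
\]
For $g\ge0$, we have $g^2+8\sigma(g)\ge8/9$. For $g\le0$, log-concavity gives $8\sigma(g)\ge32e^{-4}>1/2$. Both bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

\paragraph{The minimizer of a symmetric model.}
Call a kernel invariant if it is preserved by every permutation that preserves $P_+$. Invariant kernels are symmetric, have constant diagonal and constant row means, and are closed under composition of operators. They therefore commute, and the projections onto their joint eigenspaces are invariant.

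Let $G$ be the minimizing Gram kernel. It is invariant by uniqueness, so $Z$ is constant and $H=\Lap+e^{\beta G}/Z$ is invariant. Let $D$ be the least eigenvalue of $H$. A multiple $G'$ of the projection onto its eigenspace is a Gram kernel. First-order optimality gives $\hs HG\le\hs H{G'}=D$. Hence
\begin{equation}\label{eq:kkt}
H\succeq D,\qquad H=D\ \text{ on the range of }G .
\end{equation}

Our goal is to establish two facts.
\begin{enumerate}
\item[(I)] If $\tau\ge1/4$, then $\Lap+\beta G\succeq1/\Theta$ on mean-zero functions.
\item[(II)] For any $\tau$, let $\mathcal P$ be the sum of the constants and the ranges of the kernels $G$ and $G^2$. Then $\Lap\succeq e^{-2\beta}/\Lambda_k$ on $\mathcal P^\perp$.
\end{enumerate}

Let $m=\E G$. If $m>0$, the constants lie in the range of $G$, so $D=1$. If $m=1$, then \eqref{eq:kkt} gives $\Lap\succeq1$ on mean-zero functions, and both facts hold. If $0<m<1$, replace $(G,\beta)$ by $((G-m)/(1-m),\,\beta(1-m))$ while proving (I) and (II), keeping $\tau$ and $\Lambda_k$ fixed. This preserves $H$, \eqref{eq:kkt}, the space $\mathcal P$, and the action of $\beta G$ on mean-zero functions.

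We may thus assume $\E G=0$ and $\beta\le1/\tau$, with $\beta=1/\tau$ unless $D=1$. Put $q=\E G^2$. Note that $1\le Z\le e^\beta$.

The kernel $R=e^{\beta G}-1-\beta G$ is pointwise nonnegative with row means $Z-1$. Hence $R\preceq Z-1$ as an operator. By \eqref{eq:kkt}, on mean-zero functions,
\begin{equation}\label{eq:gamma}
\Lap+\beta G\succeq\gamma,\qquad\gamma=D-\frac{Z-1}Z .
\end{equation}
The power series of the exponential also gives
\begin{equation}\label{eq:Z}
Z-1\le(e^\beta-1-\beta)\,q .
\end{equation}
Finally, $\Lap\preceq D$ on the range of $G$. If $D<\lambda_{k+1}$, then $G$ has rank at most $k$, so it has an eigenvalue at least $1/k$. Since $H\succeq\beta G/Z$, we obtain
\begin{equation}\label{eq:D}
D\ge\min\{\lambda_{k+1},\ \beta/(kZ)\}.
\end{equation}

\paragraph{Proof of (I).}
The kernel $B=G^2-q$ is positive semidefinite, because it is $G^2$ with its constant eigenspace removed. Thus $\hs HB\ge D(1-q)$. Moreover, by \eqref{eq:kkt},
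\[
\hs\Lap B=\E_+(1-G^2)\le2\E_+(1-G)=2(D-\E[QG]),
\qquad
\hs QB=\E[QG^2]-q .
\]
Rearranging gives $(1-D)(1+q)\le\E[Q(1-G)^2]$. In the notation of Lemma~\ref{lem:moment}, this reads
\[
\gamma\ge\frac{F(0)-F(\beta)}{ZF(0)} .
\]
The lemma applies because $G^3$ is positive semidefinite. It shows that $\gamma>0$ for all $\beta\le4$, which proves (I) for $\tau=1/4$.

Let $\tau>1/4$. Since $F(0)\le2$, the lemma gives $\gamma\ge\beta(4-\beta)q/(64Z)$. By \eqref{eq:Z}, $Z-1\le(e^4-5)\beta^2q/16\le3.1\beta^2q$. Therefore
\[
D=\gamma+\frac{Z-1}Z\le\gamma\Big(1+\frac{200\beta}{4-\beta}\Big)\le\gamma\Big(1+\frac{200}{4\tau-1}\Big).
\]
Since $\gamma>0$, we have $1/Z>1-D$. Then \eqref{eq:D} gives $1/D\le\Lambda_k$, a bound that is trivial when $D=1$. So $\gamma\ge1/\Theta$.

\paragraph{Proof of (II).}
Consider a joint eigenspace in $\mathcal P^\perp$, on which $\Lap$ equals $\lambda$. Let $B$ be the kernel of its projection, scaled to have unit diagonal. Then $|B|\le1$, $\E_+(1-B)=\lambda$, and $\E[BG]=\E[BG^2]=0$.

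The pointwise product $GB$ is a Gram kernel, so $\hs H{GB}\ge D=\hs HG$. Using $ge^{\beta g}\ge g+(1-e^{-\beta})g^2$ on $[-1,1]$, we get
\[
\lambda\ge\E_+[G(1-B)]\ge\frac{\E[(1-B)Ge^{\beta G}]}Z\ge\frac{(1-e^{-\beta})q}Z .
\]
Also $\lambda\ge\gamma$ by \eqref{eq:gamma}. With \eqref{eq:Z}, this yields
\[
D\le\lambda\Big(1+\frac{e^\beta-1-\beta}{1-e^{-\beta}}\Big)\le e^{\beta}\lambda\le e^{1/\tau}\lambda .
\]
By \eqref{eq:D}, $1/D\le e^{1/\tau}\Lambda_k$. This proves (II).

\paragraph{Proof of (a) and (c).}
Return to the original $G$ and $\beta=1/\tau$. Let $Y_i=\one[y(x)=i]$, so that $\sum_i\langle Y_i,\Lap Y_i\rangle=\alpha$. If scores $s_1,\dots,s_K$ misclassify $x$, then $\sum_i(s_i(x)-Y_i(x))^2\ge1/2$. The error is thus at most $2\sum_i\|s_i-Y_i\|^2$.

For (c), let $s_i$ be the projection of $Y_i$ onto $\mathcal P$. This is a polynomial of degree at most two in $f(x)$. Since $\Lap$ preserves $\mathcal P$, (II) gives the claim.

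For (a), let $\Pi$ project onto the mean-zero eigenfunctions of $\Lap$ with eigenvalue at most $1/(2\Theta)$. Then
\[
\sum_i\|Y_i-\E Y_i-\Pi Y_i\|^2\le2\Theta\alpha .
\]
The operator $G$ commutes with $\Pi$, and by (I) it is at least $1/(2\beta\Theta)$ on the range of $\Pi$. So $\Pi Y_i=G\phi_i$ for mean-zero functions with $\sum_i\|\phi_i\|^2\le4\beta^2\Theta^2$.

Let $G_f$ be the Gram kernel of the given encoder, and take $s_i=\E Y_i+G_f\phi_i$. These scores are affine in $f(x)$. By the Cauchy--Schwarz inequality and \eqref{eq:convex},
\[
\sum_i\|(G_f-G)\phi_i\|^2\le4\beta^2\Theta^2\,\E_x\Var_{x'}(G_f-G)\le8e^{2\beta}\Theta^2\varepsilon .
\]
Hence $\Err_1(f)\le4(2\Theta\alpha+8e^{2\beta}\Theta^2\varepsilon)$.

\paragraph{Proof of (b).}
Since $\beta>4$, we can choose $a$ with $\beta<a<\beta^2/2-\beta$. In \eqref{eq:eig}, put $N=n(\omega+K-1)$ and $\rho=1-a/N$. As $n\to\infty$, uniformly in $K$, we have $N\to\infty$ and
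\[
NH_1\to a+\beta,\qquad NH_{\mathrm{class}}\to\beta^2/2,\qquad\min_{j\ge2}NH_j\ge a(1+\rho)\to2a .
\]
For large $n$, $H_1$ is therefore strictly smaller than all other eigenvalues of $H$. The coordinates of $f$ lie in its eigenspace, so Proposition~\ref{prop:cert}(ii) applies with $D=H_1$.

By symmetry, $H^M$ is scalar on the constants and on each of the spaces listed after \eqref{eq:eig}. Since $H^M\to H$, the same certificate works for large $M$. Each class is symmetric about the origin, so Lemma~\ref{lem:anti} with $\eta=0$ completes the proof. \qed

\end{document}
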